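# Per-Round Feasibility in Projection-Free Online Convex Optimization with Stochastic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how close to feasible every single decision can be in online convex optimization with stochastic constraints, when the losses may depend on past constraint samples and the bounds may not depend on the dimension. Given a strictly feasible point, our algorithm achieves $\tilde O(\sqrt T)$ regret while, with high probability, all of its decisions are feasible. Without any constraint qualification, the minimax regret subject to violation $\tilde O(t^{-\beta})$ in every round $t$ is $\tilde\Theta(\sqrt T+T^{2\beta})$ for $0<\beta\le1/2$. Hence the best per-round violation at optimal regret is $t^{-1/4}$, and the statistical rate $t^{-1/2}$ forces nearly linear regret. The algorithm can also be run without projections. With $T^{1+\nu}$ linear optimizations in total, $0\le\nu\le1$, it achieves the optimal regret $\tilde O(T^{(3-\nu)/4})$ and per-round violation $\tilde O(t^{-\min\{(1+\nu)/4,\,(3-\nu)/8\}})$. We prove that this violation is optimal for that regret.

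## 1 Introduction

In *online convex optimization (OCO)*, a learner picks a point $x_t$ from a convex domain $\mathcal X\subseteq\mathbb R^d$ and then pays a convex loss $f_t(x_t)$. OCO with *stochastic constraints* [24] adds a requirement $\bar g(x)\le0$, where $\bar g$ is the unknown mean of i.i.d. convex functions $g_1,g_2,\ldots$ that arrive one per round. Lee, Ho-Nguyen and Lee [13] gave the first projection-free algorithms for this problem. In their model, the adversary who chooses the losses sees the samples drawn so far.

This literature controls the signed sum $\sum_t g_t(x_t)$, so slack in one round offsets violation in another. That suits a pooled budget. It does not suit a limit on expected risk that each decision has to respect, since the signed sum can vanish while half of the decisions are far from feasible. We study the problem without this relaxation:

$$\min_{x_1,\ldots,x_T\in\mathcal X}\ \sum_{t=1}^Tf_t(x_t)\quad\text{s.t.}\quad\bar g(x_t)\le\epsilon_t\ \text{ for every }t.\tag{1}$$

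In low dimension, one can replace $\bar g$ by the sample average, whose uniform error is $\tilde O(\sqrt{d/t})$. In high dimension, uniform convergence fails for convex Lipschitz functions [5, 17]. An adversary who has seen the samples can then lead the learner to a point where they are misleading. The learner could instead test each decision on $K$ fresh samples before using it. This gives accuracy $K^{-1/2}$, but the delay raises the regret to $\sqrt{KT}$.

We show that the learner can avoid both the delay and the dependence on $d$. It pulls its iterate toward averages of its own past at all dyadic time scales. The trajectory then becomes regular enough for $\bar g$ to be estimated along it with polylogarithmic total squared error, almost as if the learner had never moved.

**Our Contributions**

1. We design a framework that turns an online linear optimization oracle into an algorithm for (1). It needs no constraint qualification, and its bounds do not depend on $d$. In each round it uses two subgradients and $O(\log T)$ values of $g_t$, and it stores no past functions.

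2. Given a point with $\bar g\le-\rho$, the framework achieves $\tilde O(\sqrt T/\rho)$ regret while, with high probability, every decision is feasible.

3. We give a projection-free oracle with which the regret matches the unconstrained optimum for every budget between $T$ and $T^2$ linear optimizations.

4. We prove matching lower bounds, up to logarithmic factors. They hold even if the constraint is ignored in the first $T/2$ rounds. In the worst case, the samples collected in those rounds do not help.

Table 1 compares the rates for non-smooth functions.

| | Linear optimizations per round | Extra assumption | Regret | Cumulative violation | $\bar g(x_t)$ |
|---|---|---|---|---|---|
| [13] | $1$ | none | $T^{5/6}$ | $T^{11/12}$, signed | – |
| [13] | $T$ | none | $T^{3/4}$ | $T^{7/8}$, signed | – |
| [25] | projection | losses independent of samples | $T^{1/2}$ | $T^{1/2}$, signed | – |
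| Thm. 2 | $1$ | none | $T^{3/4}$ | $T^{3/4}$ | $t^{-1/4}$ |
| Thm. 2 | $T^{1/3}$ | none | $T^{2/3}$ | $T^{2/3}$ | $t^{-1/3}$ |
| Thm. 2 | $T$, or projection | none | $T^{1/2}$ | $T^{1/2}$ | $t^{-1/4}$ |
| Thm. 3 | $1$ | known Slater point | $T^{3/4}$ | $0$ | $\le0$ |
| Thm. 3 | $T$, or projection | known Slater point | $T^{1/2}$ | $0$ | $\le0$ |

*Table 1: Rates up to logarithmic factors. In our rows, cumulative violation means $\sum_t[\bar g(x_t)]_+$, and the number of linear optimizations is an average over the rounds.*

## 2 Related Work

**OCO with Long-Term Constraints.** Mahdavi et al. [14] introduced the long-term relaxation. For stochastic constraints, Yu et al. [24] obtained $O(\sqrt T)$ regret and signed violation under Slater's condition, which Wei et al. [22] weakened. Yu, Lee and Lee [25] removed the condition at the cost of a logarithm. The cancellation-free bounds of [18, 26] concern a benchmark that satisfies every realized constraint. Such a benchmark need not exist in our setting.

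**Safe Online Learning.** Hutchinson and Alizadeh [11] achieve $O(\sqrt T)$ regret and feasibility in every round, given a Slater point and exact constraint values. Our multiplier is a version of their Polyak step that uses a confidence bound. Unknown linear constraints are treated in [4, 12], and general classes in [20], with bounds that depend on the dimension or on the complexity of the class. These three works observe only a noisy value at the played point, whereas we observe $g_t$, as in [13]. See also [2] on noisy constraint values.

**Projection-Free Online Learning.** Hazan and Kale [10] obtained $O(T^{3/4})$ regret with one linear optimization per round. Matching lower bounds appeared in [1, 19, 23]. In particular, Aggarwal [1] proved that the dimension-free minimax regret with $N\ge1$ calls in total is $\Theta(\max\{\sqrt T,TN^{-1/4}\})$, also for randomized algorithms. Adversarial constraints are studied in [7, 16, 21]. Our oracle is a variant of the infeasible projection method of Garber and Kretzu [6].

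**Sources of the Techniques.** Our estimator is a telescoping sum, as in multilevel Monte Carlo [8] and nested variance reduction [28]. Attraction to earlier iterates appears, for other purposes, in [3, 27]. Halving the weight of the losses plays the role of the exponential potentials in [18, 25]. Lemma A.3 uses the auxiliary sequence of [15]. Theorem 4 builds on Feldman's example [5], and Theorem 5 adapts the domain of [1]. The main new ingredient is a multiscale pull that controls the error of the estimator and costs only a logarithmic factor in regret.

## 3 Online Convex Optimization with Per-Round Stochastic Constraints

Let $\mathcal X\subseteq\mathbb R^d$ be compact and convex, with a known point $y_1$. Let $g_t=g(\cdot,\omega_t)$ for i.i.d. samples $\omega_t$, and let $\bar g(x)=\mathbb E[g(x,\omega)]$. The law of $g_t$ is unknown. Norms are Euclidean, $\nabla$ denotes a measurable choice of subgradient, and $[s]_+=\max\{s,0\}$.

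**Assumption 1.** The diameter of $\mathcal X$ is at most $1$. All $f_t$ and $g(\cdot,\omega)$ are convex and $1$-Lipschitz on $\mathbb R^d$, and $|g|\le1$ on $\mathcal X$. The set $\mathcal X^*=\{x\in\mathcal X:\bar g(x)\le0\}$ is nonempty.

This assumption holds throughout. Other constants are handled by rescaling.

In round $t$, the learner chooses $x_t\in\mathcal X$ and then observes $f_t$ and $g_t$. Let $\mathcal F_t$ contain all events up to the end of round $t$, including the random seeds of both players. We require that $x_t$ is $\mathcal F_{t-1}$-measurable, that $f_t$ is $\mathcal F_t$-measurable, and that $\omega_t$ is independent of $\mathcal F_{t-1}$. Thus $f_t$ may depend on $\bar g$, on $x_1,\ldots,x_t$, and on $\omega_1,\ldots,\omega_t$. We define

$$\operatorname{regret}(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X^*}\sum_{t=1}^Tf_t(u).$$

The minimizer is chosen in hindsight and may depend on the samples. The *violation in round $t$* is $\bar g(x_t)$. Since $\mathbb E[g_t(x_t)]=\mathbb E[\bar g(x_t)]$, our results also bound the expected signed violation studied in [13].

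A *call* returns a maximizer of a linear function over $\mathcal X$. An algorithm is *projection-free* if each decision is a convex combination of $y_1$ and the answers to its earlier calls.

## 4 Certified Online Learning Framework

Algorithm 1 receives a *proposal* $y_t$ from an oracle and computes a *certificate* $U_t$, which is an upper confidence bound on $\bar g(y_t)$. A decision rule then uses the certificate to choose $x_t$.

> **Algorithm 1: Certified Online Learning Framework**
>
> **Initialize:** horizon $T\ge2$, confidence $\delta\in(0,1)$, a $\Delta$-oracle $\mathcal E$, the parameters (5), and $C=0$.
>
> **for** $t=1$ **to** $T$:
>
> 1. Obtain $y_t$ from $\mathcal E$. Compute $m_t,e_t$ by (2), $\hat g_t$ by (3), and $r_t$ by (4).
> 2. Set $U_t=\hat g_t+r_t$. Set $\lambda_t=\hat g_t-r_t$ if this exceeds $8\Delta$, and $\lambda_t=0$ otherwise.
> 3. Choose $x_t\in\mathcal X$ by the decision rule. Observe $f_t$ and $g_t$.
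> 4. Send $h_t=\frac1{24}\big(\eta_t\nabla f_t(x_t)+\lambda_t\nabla g_t(y_t)+m_t\big)$ to $\mathcal E$.
> 5. Add $c_t=\lambda_t^2+e_t$ to $C$. If $C\ge240L$, set $\eta_{t+1}=\eta_t/2$ and reset $C=0$. Otherwise set $\eta_{t+1}=\eta_t$.

**Anchors.** Let $J=\lceil\log_2T\rceil$. For each level $j=0,\ldots,J-1$, divide time into blocks $I_{j,q}=\{q2^j+1,\ldots,(q+1)2^j\}$, $q\ge0$. For $t\in I_{j,q}$, define recursively

$$a_t^j=\begin{cases}y_1,&q\le1,\\ 2^{-j}\sum_{s\in I_{j,q-2}}y_s^j,&q\ge2,\end{cases}\qquad y_t^j=\begin{cases}y_t,&\|y_t-a_t^j\|>8\Delta,\\ a_t^j,&\text{otherwise.}\end{cases}$$

All these points lie in $\mathcal X$, and $a_t^{J-1}=y_1$ for all $t\le T$. When $\Delta=0$, the anchor $a_t^j$ is the average proposal two blocks earlier. The *pull* and the *energy* are

$$m_t=\sum_{j=0}^{J-1}2^{-j}(y_t^j-a_t^j),\qquad e_t=\sum_{j=0}^{J-1}2^{-j}\|y_t^j-a_t^j\|^2.\tag{2}$$

**Estimator.** For $j\le J-2$ and $t\in I_{j,q}$, let $\theta_t^j=0$ if $q\le1$, and otherwise let

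$$\theta_t^j=2^{-j}\sum_{s\in I_{j,q-1}}\big(g_s(a_t^j)-g_s(a_t^{j+1})\big).$$

Both anchors are known before block $I_{j,q-1}$ begins. Hence the samples in this sum are fresh, and the sum can be accumulated as they arrive. With an empty average read as zero, set

$$\hat g_t=\frac1{t-1}\sum_{s<t}g_s(y_1)+\sum_{j=0}^{J-2}\theta_t^j,\tag{3}$$

$$r_t=4\sqrt L\Big(t^{-1/2}+\sum_{j=0}^{J-1}2^{-j/2}\|y_t-a_t^j\|\Big).\tag{4}$$

Each $g_t$ is evaluated at no more than $2J$ points of $\mathcal X$, which need not lie in $\mathcal X^*$. Outside the oracle, the memory and the arithmetic per round are $O(d\log T)$.

The three parts work together as follows. The squared radius $r_t^2$ is controlled by the energy. The pull makes the energy appear with a negative sign in the regret bound. So whenever much energy accumulates, the learner has outperformed every feasible point, and this surplus pays for halving $\eta_t$. The surplus needed doubles each time, so there are only $O(\log T)$ halvings.

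**Definition 1 (Oracle).** Let $\Delta\in[0,1]$ and $\psi(s)=s^2/2+\Delta s$. A *$\Delta$-oracle* starts at $y_1$ and deterministically maps $h_1,\ldots,h_{t-1}$ to $y_t\in\mathcal X$. For all inputs, all intervals $I$ of rounds, and all $u\in\mathcal X$, it guarantees

$$\sum_{t\in I}\langle h_t,y_t-u\rangle\le2+\sum_{t\in I}\psi(\|h_t\|).$$

Projected gradient descent with step size $1$ is a $0$-oracle [29]. We set

$$L=\log_2\frac{3T^2}\delta,\qquad R_0=\sqrt{LT}+\Delta T,\qquad\eta_1=\frac L{R_0},\qquad\kappa=230\sqrt L,\qquad B=160L^2.\tag{5}$$

We have not optimized the constants or the logarithmic factors.

**Theorem 1.** For any decision rule, with probability at least $1-\delta$, Algorithm 1 satisfies $\bar g(y_t)\le U_t$ for all $t$, and

$$\sum_{t=1}^T[U_t-\kappa\Delta]_+^2\le B^2,\qquad\operatorname{regret}(T)\le20R_0+\sum_{t=1}^T\|x_t-y_t\|,\qquad\sum_{t=1}^T\psi(\|h_t\|)\le\frac{31}{24}L^2.$$

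Few certificates can therefore be large, and the learner can afford to reject the corresponding proposals.

**Theorem 2.** Fix $\beta\in(0,1/2]$. Let $x_t=y_t$ if $U_t\le\kappa\Delta+Bt^{-\beta}$. Otherwise let $x_t=y_s$, where $s\le t$ minimizes $U_s$. With probability at least $1-\delta$,

$$\bar g(x_t)\le\kappa\Delta+Bt^{-\beta}\quad\text{for all }t,$$

$$\operatorname{regret}(T)\le20R_0+T^{2\beta},\qquad\sum_{t=1}^T[\bar g(x_t)]_+\le\kappa\Delta T+B\sqrt T.$$

## 5 A Projection-Free Oracle

Algorithm 2 runs gradient descent on a point $z_t$ that may leave $\mathcal X$. Frank–Wolfe steps keep the proposal within distance $\Delta$ of it.

> **Algorithm 2: Projection-Free Oracle**
>
> **Initialize:** $\Delta\in(0,1]$ and $z_1=y_1$.
>
> On receiving $h_t$, set $z=z_t-h_t$ and $y=y_t$.
>
> **while** $\|z-y\|>\Delta$:
>
> 1. Compute $v\in\arg\max_{v\in\mathcal X}\langle z-y,v\rangle$.
> 2. If $\langle z-y,v-y\rangle\ge\Delta^2/2$, set $y\leftarrow y+\frac{\Delta^2}2(v-y)$. Otherwise set $z\leftarrow(z+y)/2$.
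>
> After the loop, set $z_{t+1}=z$ and $y_{t+1}=y$.

**Lemma 5.1.** Algorithm 2 is a $\Delta$-oracle and makes at most $8\Delta^{-4}\sum_t\psi(\|h_t\|)$ calls.

On the event of Theorem 1, the total is at most $11L^2\Delta^{-4}$. For a budget $N\ge11L^2$, we take $\Delta=(11L^2/N)^{1/4}$, which gives

$$R_0=\tilde O(\sqrt T+TN^{-1/4}),\qquad\kappa\Delta=\tilde O(N^{-1/4}).\tag{6}$$

If the algorithm needs more than $N$ calls, which has probability at most $\delta$, it plays $y_1$ in the remaining rounds.

## 6 Exact Feasibility under Slater's Condition

Suppose that the learner knows $\rho\ge0$ with $\bar g(y_1)\le-\rho$. It can then move each proposal toward $y_1$ by just the amount that the certificate requires.

**Theorem 3.** Fix $\epsilon\ge0$ with $\rho+\epsilon>0$, and let

$$x_t=(1-\alpha_t)y_t+\alpha_ty_1,\qquad\alpha_t=\frac{[U_t-\epsilon]_+}{\rho+\max\{U_t,\epsilon\}}.$$

With probability at least $1-\delta$, we have $\bar g(x_t)\le\epsilon$ for all $t$, and

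$$\operatorname{regret}(T)\le20R_0+\frac{\kappa\Delta T+\min\{B\sqrt T,\ B^2/\epsilon\}}{\rho+\epsilon},$$

where $B^2/0=\infty$.

For $\epsilon=0$, every decision is feasible. The regret is then $\tilde O(\sqrt T/\rho)$ with projections onto $\mathcal X$ or with $T^2$ calls, and $\tilde O(T^{3/4}/\rho)$ with $T$ calls.

## 7 Lower Bounds

An algorithm has *tolerance $\epsilon$* on a class of instances if $\mathbb E[\bar g(x_t)]\le\epsilon$ for every instance in the class and every $t>T/2$. This is a weak requirement, since it is signed, holds only in expectation, and exempts half of the rounds. Write $\bar\epsilon=\max\{\epsilon,T^{-1/2}\}$.

The first bound is statistical. It applies to randomized algorithms that know $\mathcal X$, store all observed functions, and have unlimited computation.

**Theorem 4.** There is a universal constant $c>0$ with the following property. Let $T\ge26$, $0\le\epsilon\le1/400$ and $0\le\rho\le1/40$. Consider the instances with $d\le13T$ and $\bar g(y_1)=-\rho$. Every algorithm with tolerance $\epsilon$ on these instances satisfies, on one of them,

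$$\mathbb E[\operatorname{regret}(T)]\ge\frac c{\bar\epsilon(\rho+\bar\epsilon)}.$$

The adversary in the proof uses affine losses and looks only at past samples. The second bound concerns the number of calls.

**Theorem 5.** Let $N\ge1$ and $\sqrt T\le R\le T/32$. Suppose that a projection-free algorithm makes at most $N$ calls, has tolerance $\epsilon$, and has expected regret at most $R$ on all instances. Then $\epsilon\ge T/(512R\sqrt N)$.

**Corollary 7.1.** The following hold in the worst case over the dimension, up to factors polylogarithmic in $T$.

1. For fixed $\beta\in(0,1/2]$, the minimax regret subject to violation $t^{-\beta}$ in every round $t$ is $\sqrt T+T^{2\beta}$.
2. Let $\rho\le1/40$ and $\epsilon\le1/800$ be as in Theorem 3. The minimax regret subject to violation at most $\epsilon$ in all rounds, with probability at least $1-1/T$, is $\sqrt T+1/(\bar\epsilon(\rho+\bar\epsilon))$.
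3. For projection-free algorithms with $T^{1+\nu}$ calls, $\nu\in[0,1]$, the minimax regret is $T^{(3-\nu)/4}$. The best per-round violation rate compatible with this regret is $t^{-\min\{(1+\nu)/4,\,(3-\nu)/8\}}$.

We leave open whether the rates in part 3 can be achieved under a strict limit of $T^\nu$ calls in each round.

## A Performance Analysis of the Certified Framework (Algorithm 1)

The definition of $L$ gives $L>3.5$, $J\le L$, $\sum_{t\le T}1/t\le L$, and $e^{-L}\le\delta/(3T^2)$.

We begin with the property of the pull on which the analysis rests. It holds for every sequence of proposals.

**Lemma A.1.** For every interval $I$ and every $u\in\mathcal X$,

$$\sum_{t\in I}\langle m_t,y_t-u\rangle\ge\frac12\sum_{t\in I}e_t-\frac32J.$$

*Proof.* Fix $j$. Either $y_t^j=y_t$ or $y_t^j=a_t^j$. In both cases,

$$2\langle y_t^j-a_t^j,y_t-u\rangle=\|y_t^j-a_t^j\|^2+\|y_t^j-u\|^2-\|a_t^j-u\|^2.\tag{7}$$

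Let $q_0,\ldots,q_1$ index the level-$j$ blocks that meet $I$. If $q_0+3\le q\le q_1$, then $I_{j,q-2}\subseteq I$, and Jensen's inequality gives

$$\sum_{t\in I\cap I_{j,q}}\|a_t^j-u\|^2\le\sum_{s\in I_{j,q-2}}\|y_s^j-u\|^2.$$

The first three blocks contain at most $3\cdot2^j$ rounds, and $\|a_t^j-u\|\le1$. Therefore

$$\sum_{t\in I}\|a_t^j-u\|^2\le3\cdot2^j+\sum_{t\in I}\|y_t^j-u\|^2.$$

Now sum (7) over $I$, multiply by $2^{-j-1}$, and sum over $j$. ∎

**Lemma A.2.** With probability at least $1-2\delta/3$, we have $|\hat g_t-\bar g(y_t)|\le r_t$ for all $t$.

*Proof.* Since $a_t^{J-1}=y_1$,

$$\bar g(y_t)=\big(\bar g(y_t)-\bar g(a_t^0)\big)+\sum_{j=0}^{J-2}\big(\bar g(a_t^j)-\bar g(a_t^{j+1})\big)+\bar g(y_1).$$

Fix $j\le J-2$ and $t\in I_{j,q}$. If $q\le1$, both anchors equal $y_1$, so $\theta_t^j=0$ is exact.

Suppose that $q\ge2$. Then $a_t^j$ depends only on proposals up to round $(q-1)2^j$. The anchor $a_t^{j+1}$ either equals $y_1$ or depends only on proposals up to round $(\lfloor q/2\rfloor-1)2^{j+1}\le(q-2)2^j$. Conditionally on $\mathcal F_{(q-1)2^j}$, the $2^j$ summands of $\theta_t^j$ are thus i.i.d. and bounded in absolute value by $\|a_t^j-a_t^{j+1}\|$. By Hoeffding's inequality, with probability at least $1-2e^{-L}$,

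$$\big|\theta_t^j-\bar g(a_t^j)+\bar g(a_t^{j+1})\big|\le\sqrt{2L}\,2^{-j/2}\|a_t^j-a_t^{j+1}\|.$$

With the same probability, the first term of (3) is within $2\sqrt{L/t}$ of $\bar g(y_1)$. For $t\ge2$ this is again Hoeffding's inequality, and for $t=1$ it follows from $|\bar g|\le1$. The total failure probability is at most $2TJe^{-L}\le2\delta/3$.

Write $b_j=2^{-j/2}\|y_t-a_t^j\|$. The triangle inequality now gives

$$|\hat g_t-\bar g(y_t)|\le b_0+\sqrt{2L}\sum_{j=0}^{J-2}\big(b_j+\sqrt2\,b_{j+1}\big)+2\sqrt{L/t}.$$

Each $b_j$ has coefficient at most $(2+\sqrt2)\sqrt L$, so the right side is at most $r_t$. ∎

Let $G(x)=\mathbb E[\nabla g(x,\omega)]$, which is a subgradient of $\bar g$ at $x$. Let $\xi_t=\nabla g_t(y_t)-G(y_t)$. The next bound is uniform in $u$, which allows the benchmark to depend on the samples.

**Lemma A.3.** With probability at least $1-\delta/3$, for all intervals $I$ and all $u\in\mathcal X$,

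$$\sum_{t\in I}\lambda_t\langle\xi_t,u-y_t\rangle\le2L+4+\frac12\sum_{t\in I}\lambda_t^2.$$

*Proof.* For the analysis only, let $w_1=y_1$, and let $w_{t+1}$ be the projection of $w_t+\lambda_t\xi_t/8$ onto $\mathcal X$. Since $\|\xi_t\|\le2$,

$$\lambda_t\langle\xi_t,u-w_t\rangle\le4\|w_t-u\|^2-4\|w_{t+1}-u\|^2+\lambda_t^2/4.$$

Hence $\sum_{t\in I}\lambda_t\langle\xi_t,u-w_t\rangle\le4+\frac14\sum_{t\in I}\lambda_t^2$.

Let $X_t=\lambda_t\langle\xi_t,w_t-y_t\rangle$. The variables $\lambda_t,w_t,y_t$ are $\mathcal F_{t-1}$-measurable. Conditionally on $\mathcal F_{t-1}$, the variable $X_t$ has mean zero and lies in an interval of length $2\lambda_t$. Hoeffding's lemma gives

$$\mathbb E\big[\exp(X_t/2-\lambda_t^2/8)\mid\mathcal F_{t-1}\big]\le1.$$

Apply the maximal inequality for nonnegative supermartingales from each of the $T$ starting rounds. With probability at least $1-Te^{-L}\ge1-\delta/3$, every interval satisfies $\sum_{t\in I}X_t\le2L+\frac14\sum_{t\in I}\lambda_t^2$. Adding the two bounds proves the lemma. ∎

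For the rest of this appendix, assume that the events of Lemmas A.2 and A.3 hold. Write $\ell_t(u)=\langle\nabla f_t(x_t),y_t-u\rangle$, and recall that $c_t=\lambda_t^2+e_t$.

**Lemma A.4.** For all intervals $I$ and all $u\in\mathcal X^*$,

$$\sum_{t\in I}\eta_t\ell_t(u)+\frac14\sum_{t\in I}c_t\le20L.$$

*Proof.* By Cauchy–Schwarz, $\|m_t\|^2\le2e_t$. Each of $\lambda_t$ and $\|y_t^j-a_t^j\|$ is either zero or larger than $8\Delta$. So $\Delta\lambda_t\le\lambda_t^2/8$ and $\Delta\|m_t\|\le e_t/8$. It follows that

$$24\psi(\|h_t\|)\le\frac{\eta_t^2+\lambda_t^2+2e_t}{16}+\Delta\eta_t+\frac{c_t}8\le\eta_t^2+\Delta\eta_t+\frac{c_t}4.$$

Since $\eta_t\le\eta_1\le\sqrt{L/T}$, we have $\sum_t(\eta_t^2+\Delta\eta_t)\le\eta_1R_0=L$. Thus

$$24\sum_{t\in I}\psi(\|h_t\|)\le L+\frac14\sum_{t\in I}c_t.\tag{8}$$

By Lemma A.2, $\lambda_t>0$ implies $\lambda_t\le\bar g(y_t)$. Since $\bar g(u)\le0$,

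$$\lambda_t\langle G(y_t),y_t-u\rangle\ge\lambda_t\big(\bar g(y_t)-\bar g(u)\big)\ge\lambda_t^2.$$

Combining this with Lemmas A.1 and A.3 gives

$$24\sum_{t\in I}\langle h_t,y_t-u\rangle\ge\sum_{t\in I}\eta_t\ell_t(u)+\frac12\sum_{t\in I}c_t-2L-4-\frac32J.$$

By Definition 1 and (8), the left side is at most $48+L+\frac14\sum_{t\in I}c_t$. The lemma follows because $52+4.5L\le20L$. ∎

**Proof of Theorem 1.** The two events hold together with probability at least $1-\delta$. Lemma A.2 gives $\bar g(y_t)\le U_t$.

*Regret.* The resets of $C$ divide time into stages. Suppose that there are $k$ resets. Stages $0,\ldots,k-1$ are then complete, and stage $k$ may be empty. Stage $i$ uses $\eta_t=2^{-i}L/R_0$.

Fix $u\in\mathcal X^*$. A complete stage has $\sum c_t\ge240L$, so Lemma A.4 gives

$$\sum_{t\text{ in stage }i}\ell_t(u)\le-40\cdot2^iR_0\qquad(i<k).\tag{9}$$

For stage $k$, the same lemma gives the bound $20\cdot2^kR_0$. Hence

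$$\sum_{t=1}^T\ell_t(u)\le20R_0\big(2^k-2(2^k-1)\big)\le20R_0.$$

By convexity, $f_t(x_t)-f_t(u)\le\ell_t(u)+\|x_t-y_t\|$. This proves the regret bound.

*Total energy.* We have $\ell_t(u)\ge-1$. If $k\ge1$, then (9) implies $40\cdot2^{k-1}\sqrt T\le T$, so $k+1\le\frac12\log_2T$. In all cases $k+1\le L/2$.

Moreover, $\lambda_t\le1$ and $e_t\le2$, so each stage has $\sum c_t\le240L+3\le241L$. Therefore

$$\sum_{t=1}^Tc_t\le121L^2.\tag{10}$$

Together with (8), this gives $24\sum_t\psi(\|h_t\|)\le31L^2$.

*Certificates.* We have $\|y_t-a_t^j\|\le\|y_t^j-a_t^j\|+8\Delta$. By Cauchy–Schwarz,

$$\sum_j2^{-j/2}\|y_t-a_t^j\|\le\sqrt{Le_t}+28\Delta.$$

Consequently,

$$U_t\le\lambda_t+8\Delta+2r_t\le\kappa\Delta+\lambda_t+8L\sqrt{e_t}+8\sqrt{L/t}.$$

Using (10), we conclude that

$$\sum_t[U_t-\kappa\Delta]_+^2\le3\sum_t\Big(\lambda_t^2+64L^2e_t+\frac{64L}t\Big)\le192\cdot121L^4+192L^2\le B^2.\qquad∎$$

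## B Performance Analysis of the Projection-Free Oracle (Algorithm 2)

**Proof of Lemma 5.1.** Let $\gamma=\Delta^2/2$, and let $q=z-y$ at the start of an iteration.

An update of $y$ keeps it in $\mathcal X$ and changes $\|z-y\|^2$ by

$$-2\gamma\langle q,v-y\rangle+\gamma^2\|v-y\|^2\le-\gamma^2=-\Delta^4/4.$$

An update of $z$ lowers $\|z-y\|^2$ by $3\|q\|^2/4\ge\Delta^4/4$. So the loop terminates, and $\|z_t-y_t\|\le\Delta$ for all $t$.

Subtracting $h_t$ raises $\|z-y\|^2$ by at most $2\Delta\|h_t\|+\|h_t\|^2=2\psi(\|h_t\|)$. The quantity $\|z-y\|^2$ starts at zero and is never negative, which gives the bound on the calls.

Now fix $u\in\mathcal X$. When $z$ is updated, the choice of $v$ gives $\langle q,u-y\rangle<\Delta^2/2\le\|q\|^2/2$. Hence $\langle q,z-u\rangle\ge\|q\|^2/2$, and

$$\|z-q/2-u\|^2=\|z-u\|^2-\langle q,z-u\rangle+\|q\|^2/4\le\|z-u\|^2.$$

Thus $\|z_{t+1}-u\|\le\|z_t-h_t-u\|$. Expanding the square and using $\|y_t-z_t\|\le\Delta$, we get

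$$\langle h_t,y_t-u\rangle\le\tfrac12\|z_t-u\|^2-\tfrac12\|z_{t+1}-u\|^2+\psi(\|h_t\|).$$

Sum this over $I$ and use $\|z_t-u\|\le1+\Delta\le2$. ∎

## C Analysis of the Decision Rules

Both proofs take place on the event of Theorem 1. Write $W_t=[U_t-\kappa\Delta]_+$, so that $\sum_tW_t^2\le B^2$.

**Proof of Theorem 2.** We have $\min_{s\le t}W_s\le B/\sqrt t\le Bt^{-\beta}$. So in both cases of the rule, the played point has a certificate of at most $\kappa\Delta+Bt^{-\beta}$.

That certificate is also at most $U_t$. By Cauchy–Schwarz,

$$\sum_t[\bar g(x_t)]_+\le\kappa\Delta T+\sum_tW_t\le\kappa\Delta T+B\sqrt T.$$

If $x_t\ne y_t$, then $W_t>BT^{-\beta}$. There are at most $T^{2\beta}$ such rounds, and $\|x_t-y_t\|\le1$ in each. Theorem 1 now gives the regret bound. ∎

**Proof of Theorem 3.** If $U_t\le\epsilon$, then $x_t=y_t$ and $\bar g(x_t)\le\epsilon$. Otherwise $\alpha_t\in(0,1)$, and convexity gives

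$$\bar g(x_t)\le(1-\alpha_t)U_t-\alpha_t\rho=\epsilon.$$

In both cases,

$$\|x_t-y_t\|\le\alpha_t\le\frac{\kappa\Delta+[W_t-\epsilon]_+}{\rho+\epsilon}.$$

We always have $\sum_t[W_t-\epsilon]_+\le\sum_tW_t\le B\sqrt T$. For $\epsilon>0$, we also have $\sum_t[W_t-\epsilon]_+\le\sum_tW_t^2/\epsilon\le B^2/\epsilon$. Theorem 1 completes the proof. ∎

## D Analysis for the Lower Bounds (Section 7)

### D.1 Proof of Theorem 4

The domain will have exponentially many regions, each with its own hidden sign vector. Reaching the end of a region feasibly requires knowing that vector. The adversary rewards a region about which the earlier samples say nothing.

**The instance.** Let $k$ be the largest even integer not exceeding $\min\{T,(64\epsilon)^{-2}\}$. Then $k\ge26$. Put

$$\sigma=k^{-1/2},\qquad\gamma=4\rho+\sigma/2,\qquad n=T-k/2.$$

We have $64\epsilon\le\sigma\le64\sqrt2\,\bar\epsilon$, $\gamma\le1/5$, and $T/2\le n<T$.

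Index the regions by the nonzero vectors $i\in\mathbb F_2^T$. Choose unit vectors $v_i\in\mathbb R^{12T}$ with $\langle v_i,v_{i'}\rangle\le1/2$ for $i\ne i'$. Such vectors exist: for independent normalized sign vectors, each pair fails with probability at most $e^{-3T/2}$, and there are fewer than $4^T<e^{3T/2}$ pairs.

Let

$$\mathcal X=\big\{\tfrac14(z,\sigma y):\ z\in\mathbb R^{12T},\ \|z\|\le1,\ y\in[-1,1]^k\big\},$$

with the origin as the known point. Its diameter is at most $1$, and $d\le13T$. We describe a point $x$ by its coordinates $(z,y)$.

An instance is specified by one vector $s_i\in\{\pm1\}^k$ for each region. A sample is $\omega=(w,j)$, where $w\in\mathbb F_2^T$ and $j\in\{1,\ldots,k\}$ are independent and uniform. Define

$$\phi_{i,j}(x)=2\rho+\frac\sigma8(1-s_{i,j}y_j)-\gamma\big(1-\langle v_i,z\rangle\big),$$

$$g(x,\omega)=-\rho+\max\big(\{0\}\cup\{\phi_{i,j}(x):w\cdot i=1\}\big).$$

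The gradient of $\phi_{i,j}$ with respect to $x$ has squared norm $16\gamma^2+1/4\le1$. So $g$ is convex and $1$-Lipschitz. On $\mathcal X$ its values lie in $[-\rho,\rho+\sigma/4]$, and it equals $-\rho$ at the origin.

Let $u_i$ be the point with $(z,y)=(v_i,s_i)$. Then $\phi_{i,j}(u_i)=2\rho$, while for $i'\ne i$,

$$\phi_{i',j}(u_i)\le2\rho+\sigma/4-\gamma/2=0.$$

Since $\mathbb P(w\cdot i=1)=1/2$, we get $\bar g(u_i)=0$.

**The losses.** Let $f_t=0$ for $t\le n$. Since $n<T$, some nonzero $i\in\mathbb F_2^T$ satisfies $w_t\cdot i=0$ for all $t\le n$. Let $i^*$ be the first such vector in a fixed order. For $t>n$, let

$$f_t(x)=f(x):=\tfrac14\big(1-\langle v_{i^*},z\rangle\big).$$

This loss is $1$-Lipschitz, nonnegative on $\mathcal X$, and zero at the feasible point $u_{i^*}$. Hence the regret equals $\sum_{t>n}f(x_t)$.

**The trade-off.** Bound the maximum in $g$ from below by $\phi_{i^*,j}$ when $w\cdot i^*=1$, and by zero otherwise. For every $x\in\mathcal X$, this gives

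$$\bar g(x)\ge\frac\sigma{16}\Big(1-\frac{\langle s_{i^*},y\rangle}k\Big)-2\gamma f(x).\tag{11}$$

Now draw all signs $s_{i,j}$ independently and uniformly, independently of the samples. Fix $t>n$. Condition on the algorithm's seed and on $\omega_1,\ldots,\omega_{t-1}$, which determine $i^*$. Condition further on all signs except the $s_{i^*,j}$ with $j\notin\{j_{n+1},\ldots,j_{t-1}\}$.

The functions $g_1,\ldots,g_n$ do not involve $s_{i^*}$. Each later $g_\tau$ involves at most its entry $j_\tau$. So the conditioning determines all observations before round $t$, and hence $x_t$. The remaining signs are still uniform, and there are at least $k/2$ of them.

It follows that the $y$-part of $x_t$ satisfies $\mathbb E\langle s_{i^*},y\rangle\le k/2$. The tolerance holds for each choice of the signs, so it also holds on average. By (11),

$$\frac\sigma{64}\ge\epsilon\ge\mathbb E[\bar g(x_t)]\ge\frac\sigma{32}-2\gamma\,\mathbb E[f(x_t)].$$

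Thus $\mathbb E[f(x_t)]\ge\sigma/(128\gamma)$. Summing over the last $k/2$ rounds gives

$$\mathbb E[\operatorname{regret}(T)]\ge\frac1{256\sigma\gamma}=\frac1{128\sigma(8\rho+\sigma)}.$$

Some fixed choice of the signs attains at least this average. The theorem follows from $\sigma\le64\sqrt2\,\bar\epsilon$. ∎

### D.2 Proof of Theorem 5

We adapt the product domain of [1] and move its norm penalty from the loss to the constraint. Let $M=\lfloor(T/(32R))^2\rfloor$, so that $1\le M\le T/1024$. Let $p\ge2M$, and let $\Sigma$ be the probability simplex in $\mathbb R^p$. Define

$$\mathcal X=\big\{\tfrac12(z/\sqrt M,\,y):\ z\in\Sigma^M,\ y\in\Sigma\big\},\qquad g(x)=\tfrac12\big(\|y\|-p^{-1/2}\big).$$

The known point is a vertex, and calls return vertices under a fixed tie-breaking rule.

End the horizon with $M$ phases of $\lfloor T/(2M)\rfloor$ rounds each. They contain at least $T/4$ rounds in total, all later than $T/2$. All earlier losses are zero. In phase $i$ the loss is $(1-z_{i,s_i})/(2\sqrt M)$, where $s_1,\ldots,s_M$ are independent and uniform on $\{1,\ldots,p\}$. Assumption 1 holds.

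The point with uniform $y$ and with $z_{i,s_i}=1$ for all $i$ is feasible and has zero loss. Let $\zeta$ be the average, over all phase rounds, of the expected coordinate $z_{i,s_i}$ of the decision, where $i$ is the current phase. Then

$$R\ge\frac{T(1-\zeta)}{8\sqrt M}\ge4R(1-\zeta),$$

so $\zeta\ge3/4$.

Let $k_i$ count the vertices with $z_{i,s_i}=1$ that are known at the last decision of phase $i$. Vertices obtained before the first loss of that phase is revealed are independent of $s_i$. They contribute at most $(N+1)/p$ to $\mathbb E[k_i]$. The other vertices come from calls made within the phase. Hence

$$\sum_i\mathbb E[k_i]\le M(N+1)/p+N\le2N.$$

A decision in phase $i$ is a convex combination of known vertices, with total weight $z_{i,s_i}$ on those counted by $k_i$. This weight falls on at most $k_i$ coordinates of $y$. By Cauchy–Schwarz, with $k=8N/M$,

$$z_{i,s_i}\le\min\{1,\sqrt{k_i}\,\|y\|\}\le k_i/k+\sqrt k\,\|y\|.$$

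The tolerance gives $\mathbb E\|y\|\le2\epsilon+p^{-1/2}$. Averaging over the phase rounds, we obtain

$$\tfrac34\le\zeta\le\tfrac14+\sqrt{8N/M}\,\big(2\epsilon+p^{-1/2}\big).$$

Let $p\to\infty$ and use $M\ge\frac12(T/(32R))^2$. This yields $\epsilon\ge T/(512R\sqrt N)$. ∎

### D.3 Proof of Corollary 7.1

Take $\delta=1/T$. An event of this probability adds at most $1$ to the expected regret and at most $1/T$ to each expected violation. The latter changes $\bar\epsilon$ by a factor of at most $2$.

The unconstrained lower bounds $\Omega(\sqrt T)$ from [9] and $\Omega(TN^{-1/4})$ from [1] apply here, by taking a constant feasible constraint.

1. The upper bound is Theorem 2 with $\Delta=0$. The lower bound is Theorem 4 with $\rho=0$ and $\epsilon=\tilde O(T^{-\beta})$.

2. The lower bound is Theorem 4. If $\max\{\rho,\epsilon\}\ge T^{-1/2}$, the upper bound is Theorem 3 with $\Delta=0$. Otherwise the claimed rate is $\Theta(T)$, and the regret never exceeds $T$.

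3. The upper bound follows from Theorem 2 with $\beta=(3-\nu)/8$, together with (6). Conversely, suppose that an algorithm has tolerance $\epsilon$ and regret at most $R=\tilde O(T^{(3-\nu)/4})$, where we may take $R\ge\sqrt T$. Since $R=o(T)$, Theorem 4 with $\rho=0$ gives $\epsilon=\Omega(R^{-1/2})=\tilde\Omega(T^{-(3-\nu)/8})$. Theorem 5 gives $\epsilon=\tilde\Omega(T^{-(1+\nu)/4})$. ∎
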